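\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Limit Theorems for Bernstein Tests of Bivariate Copula Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
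\maketitle

\begin{abstract}
A short, self-contained proof is given of the limit theorems of Lyu and Belalia for symmetry tests built on the empirical Bernstein copula. Bernstein smoothing commutes with the exchange of coordinates, so its bias cancels under the null hypothesis and never has to be estimated. What remains follows from Donsker's theorem by elementary arguments on uniform convergence. The $n$ observations are i.i.d.\ with continuous margins, and the copula only has to satisfy Segers' continuity condition on its first-order partial derivatives. The null limits, and the divergence of the statistics under alternatives, are obtained for every polynomial order $m\to\infty$. The multiplier bootstrap is validated when, in addition, $m=O(n)$. These ranges contain the original ones and include the empirical beta copula.
\end{abstract}

\section{Introduction}

Many common copula families are symmetric, so symmetry is worth testing before a model is chosen. \citet{Genest2012} did this by comparing the empirical copula with its transpose, and \citet{Harder2017} carried the method to higher dimensions. Randomization was used by \citet{Beare2020}, the empirical beta copula by \citet{Kiriliouk2021}, and permutation patterns by \citet{Baringhaus2026}.

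The present work concerns the tests of \citet{Lyu2022}. Let $(X,Y)$ have continuous margins $F_X,F_Y$, and let its copula $C$ be the distribution function of $(F_X(X),F_Y(Y))$. With the notation $f^\top(u,v)=f(v,u)$, the problem is to decide between
\[
\mathscr{H}_0: C=C^\top \qquad\text{and}\qquad \mathscr{H}_1: C\neq C^\top .
\]
The tests use the empirical Bernstein copula $\widehat C_{n,m}$ of order $m$ \citep{Sancetta2004}. The main theorem of \citet[Theorem~1]{Lyu2022} gives the null limit of $\sqrt n(\widehat C_{n,m}-\widehat C_{n,m}^\top)$ for $m=cn^\alpha$ with $\alpha\ge1$, under the first-order Assumption~\ref{ass} below. With further bounds on the second-order derivatives of $C$, they extend it to $\alpha>3/4$ and, for $3/4<\alpha<1$, to joint convergence with multiplier replicates (their Theorem~4).

Their argument starts from the limit of $\sqrt n(\widehat C_{n,m}-C)$. That limit rests on the theorem of \citet{Segers2012} for the empirical copula process, on an equicontinuity argument, and on an analysis of the smoothing bias \citep[Propositions~3.1 and~3.4]{Segers2017}. For $\alpha<1$ a finer bias bound is needed \citep[Lemma~3.1]{Kojadinovic2022}. The bootstrap then calls for laws of the iterated logarithm and for rates of the estimated derivatives on trimmed squares, and one of the statistics calls for the functional delta method.

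The proof given here uses none of those results. It rests on three observations. First, the bias is a symmetric function under $\mathscr H_0$, so it drops out exactly. Second, the test process and its replicates arise from ordinary empirical processes by the same few operations, and one deterministic lemma handles all of them. Third, the estimated derivatives need no rate, and the Cauchy--Schwarz inequality controls their random part. Theorems~1--4 and Corollary~1 of \citet{Lyu2022} are recovered below under the same numbers, with Assumption~\ref{ass} as the only smoothness condition. Theorems~\ref{thm:1}--\ref{thm:3} need $m\to\infty$, and the bootstrap results also need $m=O(n)$. The only limit theorems quoted are those of Glivenko--Cantelli and Donsker (the latter in its bracketing form) and the extended continuous mapping theorem.

Several ingredients have precedents. Removing a bias by comparing two equally smoothed objects is a familiar device; see \citet{Haerdle1993} and, for copulas, \citet{Scaillet2007}. Lemma~\ref{lem:ops}(i) is a deterministic form of \citet[Proposition~3.1]{Segers2017}. Lemma~\ref{lem:ops}(iii) isolates the step common to Propositions~3.1 and~3.2 of \citet{Segers2012}, and argues along convergent sequences of points in the manner of \citet{Buecher2014}. Lemma~\ref{lem:ranks} is known \citep{Segers2012,Buecher2013}. It is reproved in a few lines from Segers' decomposition and a standard identity for quantile processes \citep[Chapter~3]{Shorack1986}. The contribution of this work is the shorter route through the three observations, together with the wider range of orders that it yields.

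Section~\ref{sec:tests} treats the test statistics and Section~\ref{sec:mult} the multiplier bootstrap. Section~\ref{sec:final} closes with some comments. The proofs not given in the text are in the Appendix.

\section{Testing procedures based on the empirical Bernstein copula}\label{sec:tests}

\subsection{Description of the test statistics}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$ and put $(U_i,V_i)=(F_X(X_i),F_Y(Y_i))$. After a null event is discarded, these points lie in $(0,1)^2$, have no ties in either coordinate, and have the same ranks as the data. Write $\widehat U_i,\widehat V_i$ for the ranks divided by $n$, and set
\[
C_n(u,v)=\frac1n\sum_{i=1}^n\II(U_i\le u,V_i\le v),\qquad
\widehat C_n(u,v)=\frac1n\sum_{i=1}^n\II(\widehat U_i\le u,\widehat V_i\le v).
\]
The space $\ell^\infty$ of bounded functions on $[0,1]^2$ carries the supremum norm $\|\cdot\|$, and $f_n\to f$ always means uniform convergence. For $f\in\ell^\infty$, define
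\[
\cA f=f-f^\top,\qquad
\cB_mf(u,v)=\sum_{k=0}^m\sum_{\ell=0}^m f\Big(\frac km,\frac\ell m\Big)P_{m,k}(u)P_{m,\ell}(v)=\EE f\Big(\frac{K_1}m,\frac{K_2}m\Big).
\]
Here $P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$, and the expectation is over independent variables $K_1\sim\mathrm{Bin}(m,u)$ and $K_2\sim\mathrm{Bin}(m,v)$. Exchanging $k$ and $\ell$ shows that
\begin{equation}\label{eq:commute}
\cA\cB_m=\cB_m\cA .
\end{equation}

The empirical Bernstein copula of order $m=m(n)$ is $\widehat C_{n,m}=\cB_m\widehat C_n$, and the symmetrised process is $\bS_{n,m}=\sqrt n\,\cA\widehat C_{n,m}$. For a continuous $f$ and a distribution function $D$ on $[0,1]^2$, let
\[
\Phi(f,D)=\Big(\int f^2\dd u\dd v,\ \int f^2\dd D,\ \|f\|\Big).
\]
The three statistics of \citet{Lyu2022} are $(R_{n,m},S_{n,m},T_{n,m})=\Phi(\cA\widehat C_{n,m},\widehat C_n)$.

\subsection{Asymptotic behaviour of the test statistics}

The following condition is due to \citet{Segers2012}. The symbols $\partial_1,\partial_2$ denote differentiation in the first and second variable.

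\begin{assumption}\label{ass}
The derivative $\dot C_1=\partial_1C$ exists and is continuous on $(0,1)\times[0,1]$, and $\dot C_2=\partial_2C$ exists and is continuous on $[0,1]\times(0,1)$.
\end{assumption}

Each derivative is set to zero on the two remaining edges. Since $C$ is nondecreasing and $1$-Lipschitz in each variable, $0\le\dot C_j\le1$. Let $\cK$ be the space of continuous functions on $[0,1]^2$ that vanish at $(0,1)$, $(1,0)$ and $(1,1)$, and put
\[
\cL f(u,v)=f(u,v)-\dot C_1(u,v)f(u,1)-\dot C_2(u,v)f(1,v).
\]
Call a sequence of pairs of functions $(a_n,b_n)$ on $[0,1]^2$ \emph{admissible} if it is uniformly bounded and if, whenever $x_n\to x=(u,v)$,
\[
a_n(x_n)\to\dot C_1(x)\ \text{ if }0<u<1,\qquad b_n(x_n)\to\dot C_2(x)\ \text{ if }0<v<1.
\]

\begin{lem}\label{lem:ops}
Suppose that $f_n\to f$ in $\ell^\infty$ and that $f$ is continuous.
\begin{enumerate}
\item[(i)] If $m\to\infty$, then $\cB_mf_n\to f$.
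\item[(ii)] If maps $q_n:[0,1]^2\to[0,1]^2$ tend uniformly to the identity, then $f_n\circ q_n\to f$.
\item[(iii)] Let Assumption~\ref{ass} hold, and define $\cL_n$ like $\cL$ with an admissible sequence $(a_n,b_n)$ in place of $(\dot C_1,\dot C_2)$. If $f\in\cK$, then $\cL f$ is continuous and $\cL_nf_n\to\cL f$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:ops}.
\end{proof}

Two classical theorems reduce weak convergence, denoted by $\rightsquigarrow$, to statements of this deterministic kind. By Donsker's theorem, $\CC_n=\sqrt n(C_n-C)\rightsquigarrow\CC$ in $\ell^\infty$, where $\CC$ is a centred Gaussian process with paths in $\cK$ and covariance
\[
\Gamma_\CC(u,v,s,t)=C(u\wedge s,v\wedge t)-C(u,v)C(s,t).
\]
The extended continuous mapping theorem \citep[Theorem~18.11]{vdV1998} is used in the following form. Suppose that $Z_n\rightsquigarrow Z$ in a metric space, with $Z_n$ and $Z$ taking values in subsets $E_n$ and $E_0$. Let $\Psi_n$ and $\Psi$ map $E_n$ and $E_0$ into a second metric space, with $\Psi$ continuous. If $\Psi_n(z_n)\to\Psi(z)$ whenever $z_n\in E_n$ tends to $z\in E_0$, also along subsequences, then $\Psi_n(Z_n)\rightsquigarrow\Psi(Z)$.

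Accordingly, consider nonrandom samples of $n$ points in $(0,1)^2$ without ties, one for each $n$ in an infinite set of integers. Call such a sequence \emph{regular with limit $g$} if $\CC_n\to g$ and $g\in\cK$. Since $\CC_n$ determines the unordered sample, $\bS_{n,m}$ and the three statistics are functions of $\CC_n$. To prove that such a function converges weakly to $\Psi(\CC)$, with $\Psi$ continuous, it is thus enough to show that it converges to $\Psi(g)$ along every regular sequence.

To express the ranks through the $(U_i,V_i)$, let $U_{(1)}<\dots<U_{(n)}$ be the order statistics and $U_{(0)}=0$. Put $q_{n1}(u)=U_{(\lfloor nu\rfloor)}$ for $u<1$ and $q_{n1}(1)=1$. Define $q_{n2}$ likewise from the $V_i$, and let $q_n(u,v)=(q_{n1}(u),q_{n2}(v))$. Then
\begin{equation}\label{eq:rank}
\II(\widehat U_i\le u,\widehat V_i\le v)=\II\{U_i\le q_{n1}(u),V_i\le q_{n2}(v)\}.
\end{equation}

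\begin{lem}\label{lem:ranks}
Let Assumption~\ref{ass} hold and put $\GG_n=\sqrt n(\widehat C_n-C)$. Then $\|\GG_n\|\le3\|\CC_n\|+2n^{-1/2}$. Along a regular sequence with limit $g$, the maps $q_n$ tend uniformly to the identity and $\GG_n\to\cL g$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ranks}.
\end{proof}

The main theorem can now be proved.

\begin{thm}\label{thm:1}
Suppose that $\mathscr H_0$ and Assumption~\ref{ass} hold and that $m\to\infty$. Then $\bS_{n,m}\rightsquigarrow\bS_C$ in $\ell^\infty$, where
\[
\bS_C(u,v)=\DD(u,v)-\dot C_1(u,v)\DD(u,1)-\dot C_2(u,v)\DD(1,v)
\]
and $\DD=\cA\CC$ is a centred Gaussian process with covariance $2\{\Gamma_\CC(u,v,s,t)-\Gamma_\CC(u,v,t,s)\}$.
\end{thm}

\begin{proof}
By \eqref{eq:commute}, $\cA\cB_mC=\cB_m\cA C=0$. Hence, for every $n$ and $m$,
\begin{equation}\label{eq:key}
\bS_{n,m}=\cA\cB_m\GG_n .
\end{equation}
Along a regular sequence with limit $g$, Lemma~\ref{lem:ranks} gives $\GG_n\to\cL g$, a continuous function. So $\bS_{n,m}\to\cA\cL g$ by Lemma~\ref{lem:ops}(i), and therefore $\bS_{n,m}\rightsquigarrow\cA\cL\CC$.

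To identify the limit, note that symmetry gives $\dot C_1(v,u)=\dot C_2(u,v)$. Thus $\cA\cL=\cL\cA$ and $\cA\cL\CC=\cL\DD=\bS_C$. Symmetry also gives $\Gamma_\CC(v,u,t,s)=\Gamma_\CC(u,v,s,t)$, from which the covariance of $\DD$ follows.
\end{proof}

\begin{thm}\label{thm:2}
Suppose that $\mathscr H_0$ and Assumption~\ref{ass} hold and that $m\to\infty$. Then
\[
\big(nR_{n,m},\,nS_{n,m},\,\sqrt n\,T_{n,m}\big)\rightsquigarrow\Phi(\bS_C,C)=\Big(\int\bS_C^2\dd u\dd v,\ \int\bS_C^2\dd C,\ \|\bS_C\|\Big).
\]
\end{thm}

\begin{proof}
For continuous functions $f_n$ and $f$,
\begin{equation}\label{eq:Phi}
f_n\to f\ \text{ and }\ \widehat C_n\to C\quad\Longrightarrow\quad\Phi(f_n,\widehat C_n)\to\Phi(f,C).
\end{equation}
Only the second coordinate needs comment. There $|\int(f_n^2-f^2)\dd\widehat C_n|\le\|f_n^2-f^2\|\to0$, and $\int f^2\dd\widehat C_n\to\int f^2\dd C$ because convergence of distribution functions implies weak convergence of the laws. Now apply \eqref{eq:Phi} along a regular sequence, with $f_n=\bS_{n,m}$ and $f=\cA\cL g$.
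\end{proof}

The next result does not assume symmetry.

\begin{thm}\label{thm:3}
Suppose that Assumption~\ref{ass} holds and that $m\to\infty$. Then, almost surely,
\[
(R_{n,m},S_{n,m},T_{n,m})\to(R_C,S_C,T_C):=\Phi(\cA C,C).
\]
Under $\mathscr H_1$ the three limits are positive, so $nR_{n,m}$, $nS_{n,m}$ and $\sqrt n\,T_{n,m}$ tend to infinity almost surely.
\end{thm}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

\begin{remark}
The integral $S_C$ sees $C-C^\top$ only on the support of $C$, so its positivity under $\mathscr H_1$ needs an argument. This point is left implicit in \citet{Lyu2022} and is settled in Appendix~\ref{app:cons}.
\end{remark}

\section{Multiplier bootstrap}\label{sec:mult}

The null limits depend on $C$, and \citet{Lyu2022} approximate them by a smoothed form of the multiplier method of \citet{Remillard2009}. Fix an integer $H\ge1$. Let $\xi_i^{(h)}$, for $i\ge1$ and $1\le h\le H$, be i.i.d.\ variables with mean one and variance one, independent of the data; standard exponential variables are an example. With $\bar\xi_n^{(h)}=n^{-1}\sum_{i=1}^n\xi_i^{(h)}$, set
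\[
\CC_n^{(h)}(u,v)=\frac1{\sqrt n}\sum_{i=1}^n\big(\xi_i^{(h)}-\bar\xi_n^{(h)}\big)\II(U_i\le u,V_i\le v).
\]
The following version of Donsker's theorem is standard. A proof is included to show that two moments of the multipliers suffice.

\begin{prop}\label{prop:1}
For any copula $C$, $(\CC_n,\CC_n^{(1)},\dots,\CC_n^{(H)})\rightsquigarrow(\CC,\CC^{(1)},\dots,\CC^{(H)})$ in $(\ell^\infty)^{H+1}$, where the components of the limit are independent and identically distributed.
\end{prop}
\begin{proof}
See Appendix~\ref{app:donsker}.
\end{proof}

By \eqref{eq:rank}, $\CC_n^{(h)}\circ q_n$ is the same sum with $(\widehat U_i,\widehat V_i)$ in place of $(U_i,V_i)$, so it can be computed from the ranks and multipliers. Define $\widehat\cL_n$ like $\cL$, with $(\partial_1\widehat C_{n,m},\partial_2\widehat C_{n,m})$ in place of $(\dot C_1,\dot C_2)$. In this notation, the replicates of \citet{Lyu2022} are
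\begin{equation}\label{eq:rep}
\bS_{n,m}^{(h)}=\cA\widehat\cL_n\overline\BB_{n,m}^{(h)},\qquad\text{where}\quad\overline\BB_{n,m}^{(h)}=\cB_m\big(\CC_n^{(h)}\circ q_n\big).
\end{equation}
The estimators $\partial_j\widehat C_{n,m}$ go back to \citet{Janssen2016}. \citet[Proposition~5.10]{KojadinovicYi2023} obtain their uniform consistency away from the edges for orders growing up to the rate $n^{1/2}$. The next proposition reaches the rate $n$.

\begin{prop}\label{prop:2}
Suppose that Assumption~\ref{ass} holds, $m\to\infty$ and $m=O(n)$. Then $(\partial_1\widehat C_{n,m},\partial_2\widehat C_{n,m})$ is admissible along every regular sequence.
\end{prop}
\begin{proof}
See Appendix~\ref{app:deriv}.
\end{proof}

\begin{thm}\label{thm:4}
Suppose that $\mathscr H_0$ and Assumption~\ref{ass} hold, $m\to\infty$ and $m=O(n)$. Then, in $(\ell^\infty)^{H+1}$,
\[
\big(\bS_{n,m},\bS_{n,m}^{(1)},\dots,\bS_{n,m}^{(H)}\big)\rightsquigarrow\big(\bS_C,\bS_C^{(1)},\dots,\bS_C^{(H)}\big),
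\]
where the components of the limit are independent and identically distributed. The same holds with $\widehat\cL_n\cA\overline\BB_{n,m}^{(h)}$ in place of $\bS_{n,m}^{(h)}$.
\end{thm}

\begin{proof}
The left-hand side is a function of $(\CC_n,\CC_n^{(1)},\dots,\CC_n^{(H)})$. Take a regular sequence with limit $g$, and values of the multipliers such that $\CC_n^{(h)}\to g^{(h)}\in\cK$ for each $h$. As in Theorem~\ref{thm:1}, $\bS_{n,m}\to\cA\cL g$. Lemma~\ref{lem:ranks} and parts (ii) and (i) of Lemma~\ref{lem:ops} give $\overline\BB_{n,m}^{(h)}\to g^{(h)}$. Since $\cA$ maps $\cK$ into itself, Proposition~\ref{prop:2} and Lemma~\ref{lem:ops}(iii) then give
\[
\bS_{n,m}^{(h)}\to\cA\cL g^{(h)},\qquad\widehat\cL_n\cA\overline\BB_{n,m}^{(h)}\to\cL\cA g^{(h)}=\cA\cL g^{(h)}.
\]
Proposition~\ref{prop:1} and the extended continuous mapping theorem finish the proof.
\end{proof}

\begin{remark}
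Both forms of the replicate appear in Theorem~4 of \citet{Lyu2022}, the second with a misprinted plus sign before $\partial_1\widehat C_{n,m}$. They need not agree in finite samples, which is why both are treated. That theorem is stated on the open square, whereas the convergence here is on the closed square.
\end{remark}

The replicates of the statistics are defined by $(nR_{n,m}^{(h)},nS_{n,m}^{(h)},\sqrt n\,T_{n,m}^{(h)})=\Phi(\bS_{n,m}^{(h)},\widehat C_n)$. The P-value of a statistic is the proportion of its $H$ replicates that are at least as large as the statistic itself.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds, $m\to\infty$ and $m=O(n)$. Under $\mathscr H_0$, the vector $(nR_{n,m},nS_{n,m},\sqrt n\,T_{n,m})$ and its $H$ replicates converge jointly in distribution to $H+1$ independent copies of $\Phi(\bS_C,C)$. Under $\mathscr H_1$, the three P-values tend to zero in probability.
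\end{corollary}

\begin{proof}
For the first claim, apply \eqref{eq:Phi} to each component in the proof of Theorem~\ref{thm:4}. The convergence $\bS_{n,m}^{(h)}\to\cA\cL g^{(h)}$ in that proof did not use symmetry. Hence $\|\bS_{n,m}^{(h)}\|$ is bounded in probability under $\mathscr H_1$ as well, and the second claim follows from Theorem~\ref{thm:3}.
\end{proof}

\section{Final remarks}\label{sec:final}

The lower bounds $\alpha\ge1$ and $\alpha>3/4$ in \citet{Lyu2022} make $\sqrt n(\cB_mC-C)$ negligible. This matters for estimating $C$, but by \eqref{eq:key} it plays no part in testing symmetry. Under Assumption~\ref{ass}, the tests and their bootstrap are therefore justified for slowly growing orders, which are cheaper to compute. They are also justified for the empirical beta copula, $m=n$, a case that \citet{Lyu2023} point out as lying outside their conditions for the multiplier method.

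The auxiliary results of \citet{Lyu2022} on Bernstein processes centred at $C$, and their almost sure rates for the derivatives, are neither used nor reproved here. No claim is made that $m=O(n)$ is necessary for Theorem~\ref{thm:4}.

\appendix

\section{Proof of Lemma~\ref{lem:ops}}\label{app:ops}
\begin{proof}
(i) As $\cB_m$ is an average, $\|\cB_mf_n-f\|\le\|f_n-f\|+\|\cB_mf-f\|$. The last term tends to zero by Bernstein's classical argument: if $\omega$ is the modulus of continuity of $f$, Chebyshev's inequality bounds it by $\omega(\delta)+\|f\|/(m\delta^2)$ for every $\delta>0$.

(ii) One has $\|f_n\circ q_n-f\|\le\|f_n-f\|+\|f\circ q_n-f\|$, and $f$ is uniformly continuous.

(iii) Let $x_n=(u_n,v_n)\to x=(u,v)$, so that $f_n(u_n,1)\to f(u,1)$. If $0<u<1$, then $a_n(x_n)\to\dot C_1(x)$. Otherwise $f(u,1)=0$, while $a_n$ is bounded. In both cases $a_n(x_n)f_n(u_n,1)\to\dot C_1(x)f(u,1)$. The term with $b_n$ behaves in the same way, so $\cL_nf_n(x_n)\to\cL f(x)$. The special case $\cL_n=\cL$, $f_n=f$ shows that $\cL f$ is continuous. Thus $(\cL_nf_n-\cL f)(x_n)\to0$ for every convergent sequence $x_n$, which on a compact set amounts to uniform convergence.
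\end{proof}

\section{Proof of Lemma~\ref{lem:ranks}}\label{app:ranks}
\begin{proof}
Put $g_n=\CC_n\circ q_n$. By \eqref{eq:rank}, $g_n=\sqrt n(\widehat C_n-C\circ q_n)$. In particular $g_n(u,1)=\sqrt n\{\lfloor nu\rfloor/n-q_{n1}(u)\}$, and similarly for $g_n(1,v)$. Hence
\begin{equation}\label{eq:quant}
\big|\sqrt n\{q_{n1}(u)-u\}+g_n(u,1)\big|\le n^{-1/2},\qquad
\big|\sqrt n\{q_{n2}(v)-v\}+g_n(1,v)\big|\le n^{-1/2}.
\end{equation}
Changing one coordinate at a time gives
\[
\GG_n=g_n+\sqrt n(C\circ q_n-C)=g_n+a_n\sqrt n\{q_{n1}(u)-u\}+b_n\sqrt n\{q_{n2}(v)-v\},
\]
where the functions
\[
a_n(u,v)=\int_0^1\dot C_1\big(u+t\{q_{n1}(u)-u\},q_{n2}(v)\big)\dd t,\qquad
b_n(u,v)=\int_0^1\dot C_2\big(u,v+t\{q_{n2}(v)-v\}\big)\dd t
\]
take values in $[0,1]$. With $\cL_n$ built from this pair, \eqref{eq:quant} yields $\|\GG_n-\cL_ng_n\|\le2n^{-1/2}$. The bound on $\|\GG_n\|$ follows, because $\|g_n\|\le\|\CC_n\|$.

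Along a regular sequence $\|g_n\|$ is bounded, so $q_n$ tends uniformly to the identity by \eqref{eq:quant}. Then $g_n\to g$ by Lemma~\ref{lem:ops}(ii), and $(a_n,b_n)$ is admissible by bounded convergence. Lemma~\ref{lem:ops}(iii) gives $\cL_ng_n\to\cL g$, and so $\GG_n\to\cL g$.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{app:cons}
\begin{proof}
By Lemma~\ref{lem:ranks} and the Glivenko--Cantelli theorem, $\|\widehat C_n-C\|\le3\|C_n-C\|+2/n\to0$ almost surely. Lemma~\ref{lem:ops}(i) gives $\cA\widehat C_{n,m}\to\cA C$, and \eqref{eq:Phi} gives the first claim.

Since $\Delta=\cA C$ is continuous, $R_C$ and $T_C$ are positive under $\mathscr H_1$. It remains to show that $S_C=0$ forces $\Delta=0$. If $S_C=0$, then $\Delta$ vanishes almost everywhere for the law $C$, and also for the law $C^\top$ because $\Delta^\top=-\Delta$. Let $D$ be either of these copulas. Its conditional distribution functions given the second and the first coordinate are $\partial_2D(\cdot,v)$ and $\partial_1D(u,\cdot)$. By Assumption~\ref{ass} they are continuous and vanish at $0$, so the conditional laws have no atoms.

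For fixed $v$, the points $u\in(0,1)$ with $\Delta(u,v)=0$ and $\partial_1\Delta(u,v)\ne0$ are isolated zeros of $\Delta(\cdot,v)$, so there are at most countably many. Conditioning on the second coordinate therefore shows that $\partial_1\Delta=0$ almost everywhere for both laws.

Now condition on the first coordinate. The function $\psi=\partial_1\Delta(u,\cdot)$ is the difference of the two conditional distribution functions given $u$. For almost every $u$, it vanishes almost everywhere with respect to both conditional laws. Integration by parts then gives $\psi(v)^2=2\int_0^v\psi\dd\psi$, which is zero for all $v$. Consequently $\Delta(u,v)=\int_0^u\partial_1\Delta(s,v)\dd s=0$ everywhere.
\end{proof}

\section{Proof of Proposition~\ref{prop:1}}\label{app:donsker}
\begin{proof}
A class of measurable functions is Donsker if its $L_2$ bracketing numbers satisfy $\int_0^1\{\log N_{[\,]}(\varepsilon)\}^{1/2}\dd\varepsilon<\infty$ \citep[Theorem~19.5]{vdV1998}. Put $\eta^{(0)}=1$ and $\eta^{(h)}=\xi^{(h)}-1$ for $h\ge1$, and let $I_x=\II(U\le u,V\le v)$ for $x=(u,v)$. If $x$ lies in a cell of the grid of mesh $1/N$ with lower and upper corners $y$ and $z$, then $\eta^{(h)}I_x$ lies between the two functions $\eta^{(h)}I_y\pm|\eta^{(h)}|(I_z-I_y)$. These $(H+1)N^2$ brackets have $L_2$ size at most $2(2/N)^{1/2}$. So $N_{[\,]}(\varepsilon)=O(\varepsilon^{-4})$, and the class of all $\eta^{(h)}I_x$ is Donsker.

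Hence $\CC_n$ and the processes $Z_n^{(h)}(u,v)=n^{-1/2}\sum_{i=1}^n\eta_i^{(h)}\II(U_i\le u,V_i\le v)$, $1\le h\le H$, converge jointly to centred Gaussian processes $\CC$ and $Z^{(h)}$. Their paths are continuous because $x\mapsto\eta^{(h)}I_x$ is continuous in $L_2$. The limits are uncorrelated, hence independent, and $Z^{(h)}$ has covariance $C(u\wedge s,v\wedge t)$. Finally $\CC_n^{(h)}=Z_n^{(h)}-Z_n^{(h)}(1,1)C_n$, and $C_n\to C$ almost surely. The claim follows with $\CC^{(h)}=Z^{(h)}-Z^{(h)}(1,1)C$, whose covariance is $\Gamma_\CC$.
\end{proof}

\section{Proof of Proposition~\ref{prop:2}}\label{app:deriv}
\begin{proof}
The two derivatives are treated alike, so consider the first. The identity $P_{m,k}'=m(P_{m-1,k-1}-P_{m-1,k})$ gives
\begin{equation}\label{eq:D1}
\partial_1\cB_mf(u,v)=m\,\EE\Big\{f\Big(\frac{K'+1}m,\frac{K_2}m\Big)-f\Big(\frac{K'}m,\frac{K_2}m\Big)\Big\},
\end{equation}
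where $K'\sim\mathrm{Bin}(m-1,u)$ is independent of $K_2$. For $0<u<1$, the identity $u(1-u)P_{m,k}'(u)=(k-mu)P_{m,k}(u)$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:D2}
\{\partial_1\cB_mf(u,v)\}^2=\Big[\frac{\EE\{(K_1-mu)f(K_1/m,K_2/m)\}}{u(1-u)}\Big]^2\le\frac{m}{u(1-u)}\,\cB_m(f^2)(u,v).
\end{equation}

An interval of length $1/m$ contains at most $n/m+1$ of the $\widehat U_i$. By \eqref{eq:D1}, $0\le\partial_1\widehat C_{n,m}\le1+m/n$, and this bound stays finite since $m=O(n)$.

Now take a regular sequence with limit $g$, and let $x_n=(u_n,v_n)\to x=(u,v)$ with $0<u<1$. Write
\[
\partial_1\widehat C_{n,m}(x_n)=\partial_1\cB_mC(x_n)+n^{-1/2}\partial_1\cB_m\GG_n(x_n).
\]
By \eqref{eq:D1}, the first term equals $\EE\,\dot C_1\{(K'+T)/m,K_2/m\}$, where the binomial variables are taken at $x_n$ and $T$ is an independent uniform variable on $(0,1)$. The argument of $\dot C_1$ tends to $x$ in probability, so this term tends to $\dot C_1(x)$ by bounded convergence.

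The second term does not change if the constant $\cL g(x)$ is subtracted from $\GG_n$. By \eqref{eq:D2}, its square is therefore, for large $n$, at most
\[
\frac{m/n}{u_n(1-u_n)}\;\cB_m\big[\{\GG_n-\cL g(x)\}^2\big](x_n).
\]
The first factor is bounded. By Lemma~\ref{lem:ranks} and Lemma~\ref{lem:ops}(i), the second tends to $\{\cL g(x)-\cL g(x)\}^2=0$. Thus $\partial_1\widehat C_{n,m}(x_n)\to\dot C_1(x)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baringhaus and Gr\"ubel(2026)]{Baringhaus2026}
Baringhaus, L. and R. Gr\"ubel (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

\bibitem[Beare and Seo(2020)]{Beare2020}
Beare, B.~K. and J. Seo (2020). Randomization tests of copula symmetry. \emph{Econometric Theory} 36, 1025--1063.

\bibitem[B\"ucher et~al.(2014)]{Buecher2014}
B\"ucher, A., J. Segers, and S. Volgushev (2014). When uniform weak convergence fails: Empirical processes for dependence functions and residuals via epi- and hypographs. \emph{The Annals of Statistics} 42, 1598--1634.

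\bibitem[B\"ucher and Volgushev(2013)]{Buecher2013}
B\"ucher, A. and S. Volgushev (2013). Empirical and sequential empirical copula processes under serial dependence. \emph{Journal of Multivariate Analysis} 119, 61--70.

\bibitem[Genest et~al.(2012)]{Genest2012}
Genest, C., J. Ne\v{s}lehov\'a, and J.-F. Quessy (2012). Tests of symmetry for bivariate copulas. \emph{Annals of the Institute of Statistical Mathematics} 64, 811--834.

\bibitem[Harder and Stadtm\"uller(2017)]{Harder2017}
Harder, M. and U. Stadtm\"uller (2017). Testing exchangeability of copulas in arbitrary dimension. \emph{Journal of Nonparametric Statistics} 29, 40--60.

\bibitem[H\"ardle and Mammen(1993)]{Haerdle1993}
H\"ardle, W. and E. Mammen (1993). Comparing nonparametric versus parametric regression fits. \emph{The Annals of Statistics} 21, 1926--1947.

\bibitem[Janssen et~al.(2016)]{Janssen2016}
Janssen, P., J. Swanepoel, and N. Veraverbeke (2016). Bernstein estimation for a copula derivative with application to conditional distribution and regression functionals. \emph{TEST} 25, 351--374.

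\bibitem[Kiriliouk et~al.(2021)]{Kiriliouk2021}
Kiriliouk, A., J. Segers, and H. Tsukahara (2021). Resampling procedures with empirical beta copulas. In \emph{Pioneering Works on Extreme Value Theory}. Springer. arXiv:1905.12466.

\bibitem[Kojadinovic(2022)]{Kojadinovic2022}
Kojadinovic, I. (2022). On Stute's representation for a class of smooth, possibly data-adaptive empirical copula processes. arXiv preprint.

\bibitem[Kojadinovic and Yi(2023)]{KojadinovicYi2023}
Kojadinovic, I. and B. Yi (2023). Resampling techniques for a class of smooth, possibly data-adaptive empirical copulas. arXiv:2301.05495.

\bibitem[Lyu and Belalia(2022)]{Lyu2022}
Lyu, G. and M. Belalia (2022). Testing symmetry for bivariate copulas using Bernstein polynomials. arXiv:2202.12787.

\bibitem[Lyu and Belalia(2023)]{Lyu2023}
Lyu, G. and M. Belalia (2023). Testing the equality of the copulas of two multivariate populations with Bernstein polynomials. arXiv:2303.02510.

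\bibitem[R\'emillard and Scaillet(2009)]{Remillard2009}
R\'emillard, B. and O. Scaillet (2009). Testing for equality between two copulas. \emph{Journal of Multivariate Analysis} 100, 377--386.

\bibitem[Sancetta and Satchell(2004)]{Sancetta2004}
Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory} 20, 535--562.

\bibitem[Scaillet(2007)]{Scaillet2007}
Scaillet, O. (2007). Kernel-based goodness-of-fit tests for copulas with fixed smoothing parameters. \emph{Journal of Multivariate Analysis} 98, 533--543.

\bibitem[Segers(2012)]{Segers2012}
Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.

\bibitem[Segers et~al.(2017)]{Segers2017}
Segers, J., M. Sibuya, and H. Tsukahara (2017). The empirical beta copula. \emph{Journal of Multivariate Analysis} 155, 35--51.

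\bibitem[Shorack and Wellner(1986)]{Shorack1986}
Shorack, G.~R. and J.~A. Wellner (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
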